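\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\bPhi}{\overline\Phi}

\begin{document}
\title{\bf The exact nonuniform rate in the central limit theorem for stopped martingales with a random bound on the third moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract:} A martingale is stopped when the sum of its conditional variances reaches $n$. The ratios of its conditional third absolute moments to its conditional variances are bounded by a nondecreasing adapted sequence, whose stopped value $Y$ is stochastically dominated by a given law on $[1,\infty)$. For every such law, every $n$ and every $x$, we determine up to absolute constants the largest possible error of the normal approximation at $x$. If $\E Y^4$ stays bounded, the error is at most of order $n^{-2/5}e^{-2x^2/5}+n^{-1/2}(1+|x|)^{-3}$. This order is attained by martingales depending on $n$ and $x$.

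\begin{center}\bf La vitesse non uniforme exacte pour les martingales arr\^et\'ees sous une borne al\'eatoire des moments d'ordre trois\end{center}

\noindent\textsc{R\'esum\'e:} Une martingale est arr\^et\'ee quand la somme de ses variances conditionnelles atteint $n$. Les rapports de ses moments absolus conditionnels d'ordres trois et deux sont major\'es par une suite croissante adapt\'ee, dont la valeur arr\^et\'ee est stochastiquement domin\'ee par une loi donn\'ee sur $[1,\infty)$. Nous d\'eterminons en tout point, \`a des constantes absolues pr\`es, la plus grande erreur possible de l'approximation normale.

\section{Introduction}

Throughout, $(X_k)_{k\ge1}$ is square integrable, adapted to a filtration $(\F_k)_{k\ge0}$, and satisfies $\E(X_{k+1}|\F_k)=0$. We put $\sigma_k^2=\E(X_{k+1}^2|\F_k)$ and always assume that $\sum_k\sigma_k^2=\infty$ a.s. The letter $N$ denotes a standard normal variable, with density $\varphi$, distribution function $\Phi$ and tail $\bPhi=1-\Phi$. For $t>0$, $n\ge1$ and $x\in\mathbb R$, set
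$$S_k=\sum_{i=1}^kX_i,\qquad \nu(t)=\min\Big\{k\ge0:\sum_{i=0}^k\sigma_i^2\ge t\Big\},\qquad S'_{\nu(n)}=S_{\nu(n)}+\sqrt{\gamma(n)}\,X_{\nu(n)+1},$$
where $\gamma(n)\in(0,1]$ is determined by $\sum_{i<\nu(n)}\sigma_i^2+\gamma(n)\sigma_{\nu(n)}^2=n$, and
$$F_n(x)=\PP(S_{\nu(n)}\le x\sqrt n),\qquad H_n(x)=\PP(S'_{\nu(n)}\le x\sqrt n),$$
$$\Delta_n(x)=\max\big(|F_n(x)-\Phi(x)|,\ |H_n(x)-\Phi(x)|\big).$$
We study $\Delta_n(x)$ when there is an adapted sequence $(Y_k)_{k\ge0}$ such that
\begin{equation}\label{cond}
1\le Y_k<\infty,\qquad \E(|X_{k+1}|^3|\F_k)\le Y_k\,\sigma_k^2\quad\text{a.s.}
\end{equation}

For i.i.d.\ variables with a third moment, the error is $O(n^{-1/2})$ by Berry (\cite{Be}, 1941) and Esseen (\cite{Es}, 1942), and Nagaev (\cite{Na}, 1965) added the factor $(1+|x|)^{-3}$. For stopped sums of bounded martingale differences, Ibragimov (\cite{Ib}, 1963) obtained the uniform rate $n^{-1/4}$. Ouchti (\cite{Ou}, 2005) introduced condition (\ref{cond}) with $(Y_k)$ nondecreasing and proved, for large $n$ and with an explicit constant, that
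\begin{equation}\label{ouchti}
\sup_x\Delta_n(x)\le C\,a_n^{1/2}\,n^{-1/4},\qquad a_n=(\E Y_{\nu(n)}^4)^{1/2}.
\end{equation}

The uniform rate is now known when $Y_k$ is a constant. After work of El Machkouri and Ouchti (\cite{EO}, 2007), Fan (\cite{Fa}, 2019, Corollary 2.1) obtained $n^{-1/2}\log n$ for stopped sums, and an example of Bolthausen (\cite{Bo}, 1982) shows that the logarithm is needed. For random $Y_k$ and bounded $a_n$, one can combine Fan's bound with a truncation, which leads to the uniform rate $n^{-2/5}(\log n)^{4/5}$. Worst-case uniform rates under moment conditions on the increments themselves are studied by Dedecker, Merlev\`ede and Rio (\cite{DMR}, 2021) and, in any dimension, by Su and Sun (\cite{SS}, 2026).

Less is known about the dependence on $x$. For bounded $a_n$, the inequality of Haeusler and Joos (\cite{HJ}, 1988) with third moments gives the order $n^{-1/8}(1+|x|)^{-3}$ for $H_n$. The nonuniform bounds of Fan, Grama and Liu (\cite{FGL}, 2017) require a conditional Bernstein condition.

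Here we find the order of the worst-case error under (\ref{cond}), with $(Y_k)$ nondecreasing, at each point $x$ and for an arbitrary bound on the tail of $Y_{\nu(n)}$. In particular, the right side of (\ref{ouchti}) can be replaced by $C(a_n/n)^{2/5}$, and the exponent $2/5$ is optimal for the class. Unlike \cite{Ou}, we do not compute the constants.

\section{Main results}

The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change from line to line.

Let $Q:(0,1)\to[1,\infty)$ be nonincreasing. We write $\mathcal M_n(Q)$ for the class of martingale difference sequences which satisfy (\ref{cond}) with a nondecreasing $(Y_k)$ such that
$$\PP(Y_{\nu(n)}>y)\le\Leb\{v:Q(v)>y\}\qquad\text{for all }y>0.$$
One may always take for $Q$ the upper quantile function of $Y_{\nu(n)}$, so no integrability of $Y_{\nu(n)}$ is assumed. For $0<v<1$, define $d_x(v)$ by $\PP(|N-x|\le d_x(v))=v$, and put
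$$\Theta_n(Q,x)=\int_0^1\frac1{1+|x|\,d_x(v)}\,\min\Big(1,\frac{Q(v)}{\sqrt n\,d_x(v)}\Big)\,dv .$$

\begin{theorem}\label{main}
Let $n\ge1$, $x\in\mathbb R$ and $Q$ be arbitrary. Every sequence in $\mathcal M_n(Q)$ satisfies
\begin{equation}\label{upper}
\Delta_n(x)\le C\,\Theta_n(Q,x).
\end{equation}
Conversely, $\mathcal M_n(Q)$ contains a sequence, depending on $n,x,Q$ and taken with its natural filtration, for which
\begin{equation}\label{lower}
\min\big(|F_n(x)-\Phi(x)|,\ |H_n(x)-\Phi(x)|\big)\ge c\,\Theta_n(Q,x).
\end{equation}
\end{theorem}

For polynomial tails the answer is explicit, and $(Y_k)$ need not be monotone.

\begin{theorem}\label{moment}
Let $1<p<\infty$. Assume (\ref{cond}), and assume that $\PP(Y_{\nu(t)}>y)\le(b/y)^p$ for all $y>0$ and $0<t\le n$. Then, for all $x$,
\begin{equation}\label{Lp}
\Delta_n(x)\le C_p\bigg\{\Big(\frac{b\,\varphi(x)}{\sqrt n}\Big)^{p/(p+1)}+\frac{b}{\sqrt n\,(1+|x|)^3}\bigg\}.
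\end{equation}
If $2\le b\le\sqrt n$, then for each $x$ there is a sequence satisfying (\ref{cond}), with $(Y_k)$ nondecreasing and $\E Y_{\nu(n)}^p\le b^p$, for which the errors of both $F_n$ and $H_n$ at $x$ are at least $c_p$ times the expression in braces.
\end{theorem}

The case $p=4$ strengthens the main theorem of \cite{Ou}.\footnote{In \cite{Ou} the minimum defining $\nu(n)$ is taken over $k\ge1$. This matters only on $\{\sigma_0^2\ge n\}$; our convention keeps $\gamma(n)$ positive there. Since $\sigma_0\le Y_0$, the two versions of $F_n(x)$ differ by at most $\PP(\sigma_0^2\ge n,\,|X_1|\ge|x|\sqrt n)\le(a_n/n)^2\min(1,|x|^{-3})$, which is absorbed in Corollary \ref{c1} when $a_n\le n$.}

\begin{cor}\label{c1}
If (\ref{cond}) holds with $(Y_k)$ nondecreasing, then for all $n$ and $x$,
$$\Delta_n(x)\le C\Big\{\Big(\frac{a_n}n\Big)^{2/5}e^{-2x^2/5}+\Big(\frac{a_n}n\Big)^{1/2}\frac1{(1+|x|)^3}\Big\},\qquad \sup_x\Delta_n(x)\le C\Big(\frac{a_n}n\Big)^{2/5}.$$
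\end{cor}

\begin{cor}\label{c2}
The supremum of $\sup_x\Delta_n(x)$ over $\mathcal M_n(Q)$ lies between $c\Psi$ and $C\Psi$, where
$$\Psi=\int_0^1\min\Big(1,\frac{Q(v)}{v\sqrt n}\Big)\,dv .$$
In particular, if (\ref{cond}) holds with $(Y_k)$ nondecreasing and $\E Y_{\nu(n)}^p\le b^p$ for some $p>0$, then $\sup_x\Delta_n(x)\le C(p+1)(b/\sqrt n)^{p/(p+1)}$.
\end{cor}

Thus a bounded first moment of $Y_{\nu(n)}$ already gives the rate $n^{-1/4}$. For constant $Y_k$ we get a nonuniform form of Fan's bound.

\begin{cor}\label{c3}
If (\ref{cond}) holds with $Y_k=b\le\sqrt n$, then for all $x$,
$$\Delta_n(x)\le\frac{Cb}{\sqrt n}\Big\{\varphi(x)\log\frac{e\sqrt n}b+\frac1{(1+|x|)^3}\Big\}.$$
\end{cor}

\noindent\textbf{Example.} Suppose that $\sigma_k=1$ and $\E|X_{k+1}|^{p+2}\le b^p$ for all $k$, where $p>1$. Then $\nu(t)$ is deterministic and $S'_{\nu(n)}=S_n$. Take $Y_k=\E(|X_{k+1}|^3|\F_k)$. Jensen's inequality with the weight $X_{k+1}^2$ gives $Y_k^p\le\E(|X_{k+1}|^{p+2}|\F_k)$. So (\ref{Lp}) applies to the ordinary sums $S_n$, although $\max_{k<n}Y_k$ need not be bounded in probability. The resulting uniform order $n^{-p/(2p+2)}$ is that of the lower bound in \cite[Proposition 3.1]{DMR}.

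\section{Proofs}

For the upper bounds we compare each step with a normal step, using the remaining conditional variance as a clock, and we feed the resulting estimate back into itself. This scheme comes from Bolthausen \cite{Bo}; see also Grama and Haeusler \cite{GH} and Fan \cite{Fa}. To make it sharp at every point, we localize it at $x$ and add an occupation time estimate near a moving boundary.

\medskip\noindent\textbf{Normalization.} Fix $n$, write $\nu=\nu(n)$, and set
$$A_k=\Big(1-\frac1n\sum_{i<k}\sigma_i^2\Big)^+,\quad s_k=A_k-A_{k+1},\quad \xi_{k+1}=\frac{\sqrt{s_k}}{\sigma_k}X_{k+1},\quad M_k=\sum_{i=1}^k\xi_i,\quad\eta_k=\frac{Y_k}{\sqrt n},$$
with $0/0=0$. The variables $A_{k+1}$ and $s_k$ are $\F_k$-measurable, $s_k=0$ for $k>\nu$, and
$$\E(\xi_{k+1}^2|\F_k)=s_k,\qquad\E(|\xi_{k+1}|^3|\F_k)\le\eta_ks_k,\qquad\sum_ks_kI_{A_k\le t}\le t .$$
Moreover $W=S_\nu/\sqrt n$ equals $M_\nu$, and $W'=S'_\nu/\sqrt n$ equals $M_{\nu+1}=M_\infty$.

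Fix $x\ge0$. Let $\delta$ be the largest of the numbers $|\PP(V\in J)-\bPhi(x)|$, where $V$ is $W$ or $W'$ and $J$ is $(x,\infty)$ or $[x,\infty)$. It suffices to bound $\delta$, since negative points are then treated by changing the sign of the sequence. We abbreviate
$$h=\frac1{1+x},\quad m(r)=\PP(|N-x|\le r),\quad d=d_x,\quad q=\frac Q{\sqrt n},\quad \theta(v)=\frac{\min(1,q(v)/d(v))}{1+x\,d(v)}.$$
The function $\theta$ is nonincreasing, and $\Theta=\Theta_n(Q,x)=\int_0^1\theta>0$.

\medskip\noindent\textbf{Elementary estimates.} From $\varphi(x+t)=\varphi(x)e^{-xt-t^2/2}$ we get
\begin{equation}\label{gauss}
c\,r\varphi(x)\le m(r)\le C\,r\varphi(x)\quad(0<r\le64h),\qquad\bPhi(x)\le C\,m(h),
\end{equation}
and also $m(r)\ge r\varphi(x)$ for $r\le1$. Define
$$\Lambda(u,r)=\int_0^{u\wedge1}\min\Big(1,\frac{q(v)}r\Big)dv=\frac1r\int_0^r\min\big(u,\Leb\{q>y\}\big)\,dy .$$
Then $\Lambda(Ku,r)\le K\Lambda(u,r)$ for $K\ge1$. If $\eta\ge0$ satisfies $\PP(\eta>y)\le\Leb\{q>y\}$ for all $y$, the identity $\min(1,\eta/r)=r^{-1}\int_0^rI_{\eta>y}\,dy$ shows that, for every event $E$,
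\begin{equation}\label{rearr}
\E\{\min(1,\eta/r)I_E\}\le\Lambda(\PP(E),r).
\end{equation}
Put $r(v)=\max(h,d(v)/8)$, so that $r(v)/h\ge(1+x\,d(v))/9$. Fubini's theorem gives
\begin{equation}\label{far}
\int_h^\infty\frac h{r^2}\,\Lambda(m(8r),r)\,dr\le\int_0^1\frac h{r(v)}\min\Big(1,\frac{q(v)}{r(v)}\Big)dv\le C\,\Theta .
\end{equation}
Finally, let $\kappa(R,\eta)=R^{-2}\min(1,\eta/R)$. Since $\min(1,\eta/r)\ge(R/r)\min(1,\eta/R)$ for $r\ge R$,
\begin{equation}\label{layer}
\kappa(R,\eta)\le3\int_R^\infty r^{-3}\min(1,\eta/r)\,dr .
\end{equation}

\medskip\noindent\textbf{Two inequalities.} Put $\mu=1/(8h)$ and
$$Z_k=M_k+\mu A_k,\qquad\rho_k=\sqrt{A_k}+|M_k-x|,$$
$$\pi(r)=\PP\big(\max_kZ_k\ge x-r\big),\qquad\omega(r)=\PP\big(\min_k\rho_k\le r\big).$$
For $a>0$ and $0<L\le\infty$, let
$$\mathcal E_L(a)=\PP\big(\max_{k\le\nu}\eta_k>L\big)+\E\sum_ks_k\,\kappa(a+\rho_k,\eta_k\wedge L).$$
The upper bounds will be deduced from
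\begin{align}
\max(\omega(a),\delta)&\le3m(4a)+C\,\mathcal E_L(a),\label{local}\\
\pi(0)&\le C\,(m(h)+\Theta).\label{tail}
\end{align}
Inequality (\ref{local}) needs only (\ref{cond}), while (\ref{tail}) is for sequences in $\mathcal M_n(Q)$. We shall use two lemmas.

\begin{lemma}\label{step}
Let $\E\xi=0$, $\E\xi^2=s$ and $\E|\xi|^3\le\eta s$. Let $g:\mathbb R\to[0,1]$ be of class $C^3$, $y\in\mathbb R$, $R>0$ and $K\ge0$. Suppose that either $s\ge R^2/16$, or $|g^{(j)}|\le KR^{-j}$ on $[y-R/4,y+R/4]$ for $j=1,2,3$. Then
$$|\E g(y+\xi)-\E g(y+\sqrt sN)|\le C(1+K)\,s\,\kappa(R,\eta).$$
\end{lemma}

\begin{proof}
We may assume $s>0$. Then $\sqrt s\le\eta$ by Jensen's inequality. In the first case $s\kappa(R,\eta)\ge1/64$, which is enough. In the second, the remainder of the second order Taylor expansion of $g(y+z)$ is at most $K|z|^3/R^3$ for $|z|\le R/4$. For $|z|>R/4$ it is at most $C(1+K)z^2/R^2$, as one sees by bounding each term. Hence it is always at most $C(1+K)\min(z^2/R^2,|z|^3/R^3)$. The variables $\xi$ and $\sqrt sN$ have the same first two moments, and $\E|\sqrt sN|^3\le2\eta s$. The claim follows.
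\end{proof}

Given a nondecreasing $\psi:(0,\infty)\to[0,1]$, call $a>0$ \emph{good for $\psi$} if $\psi(r)\le6m(8r)$ for all $r\ge a$.

\begin{lemma}\label{scale}
Let $a_0>0$ and $w\ge0$. If $\psi(a)\le3m(4a)+w$ for every good $a\ge a_0$, then some good $a\ge a_0$ satisfies $3m(4a)\le3m(4a_0)+w$.
\end{lemma}

\begin{proof}
The set $B=\{r\ge a_0:\psi(r)>6m(4r)\}$ is bounded. If it is empty, take $a=a_0$. Otherwise choose $a\in B$ with $2a>\sup B$. For $r\ge a$ we have $\psi(r)\le\psi(2r)\le6m(8r)$, so $a$ is good. Therefore $6m(4a)<\psi(a)\le3m(4a)+w$.
\end{proof}

\subsection{Proof of the inequality (\ref{local})}

Let $f:\mathbb R\to[0,1]$ be smooth, with $|f^{(j)}|\le Ca^{-j}$ for $j=1,2,3$ and $f'=0$ outside $[x-4a,x+4a]$. Put $U(A,y)=\E f(y+\sqrt AN)$. We claim that
\begin{equation}\label{deriv}
|\partial_y^jU(A,y)|\le C\,(a+\sqrt A+|y-x|)^{-j},\qquad j=1,2,3.
\end{equation}
Differentiating $f$ gives the bound $Ca^{-j}$, and differentiating the normal density gives $CA^{-j/2}$. If $D=|y-x|\ge8a$, then $f$ is constant within distance $D/2$ of $y$. Subtracting this constant gives the bound $A^{-j/2}\int_{|z|\ge D/(2\sqrt A)}|\varphi^{(j)}(z)|\,dz\le CD^{-j}$, or $0$ if $A=0$. This proves (\ref{deriv}).

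Apply Lemma \ref{step}, conditionally on $\F_k$, with $g=U(A_{k+1},\cdot)$, $y=M_k$ and $R=a+\rho_k$. Its hypothesis follows from (\ref{deriv}), because $a+\sqrt{A_{k+1}}+|M_k+z-x|\ge R/2$ when $s_k<R^2/16$ and $|z|\le R/4$. We obtain
$$\big|\E\{U(A_{k+1},M_{k+1})|\F_k\}-U(A_k,M_k)\big|\le Cs_k\,\kappa(a+\rho_k,\eta_k).$$
Sum over $k<T$, where $T=\inf\{k\le\nu:\eta_k>L\}$ and $\inf\emptyset=\infty$, and use bounded convergence. On $\{T=\infty\}$ the terminal value of $U(A_k,M_k)$ is $f(W')$. Hence
\begin{equation}\label{smooth}
|\E f(W')-\E f(N)|\le C\,\mathcal E_L(a).
\end{equation}

Let $\tau=\inf\{k:\rho_k\le a\}$. On $\{\tau<\infty\}$ we have $\E\{(W'-M_\tau)^2|\F_\tau\}=A_\tau\le a^2$, so Chebyshev's inequality yields $\PP(|W'-x|\le3a)\ge\frac34\omega(a)$. Taking $f=1$ on $[x-3a,x+3a]$ and $f=0$ outside $[x-4a,x+4a]$ in (\ref{smooth}), we get
$$\omega(a)\le\tfrac43m(4a)+C\,\mathcal E_L(a).$$
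Taking functions $f$ above and below $I_J$ which agree with it outside $[x-a,x+a]$, we get
$$|\PP(W'\in J)-\bPhi(x)|\le m(a)+C\,\mathcal E_L(a).$$

It remains to pass to $W$. If $I_J(W)\ne I_J(W')$, then $|\xi_{\nu+1}|\ge D$, where now $D=|M_\nu-x|$. Given $\F_\nu$, this has probability at most $8s_\nu\kappa(\rho_\nu,\eta_\nu)$. Indeed, $\rho_\nu=\sqrt{s_\nu}+D$. If $D\ge\sqrt{s_\nu}$, use Markov's inequality with the second and third moments. If $D<\sqrt{s_\nu}$, the stated bound is at least $1$, because $\eta_\nu\ge\sqrt{s_\nu}$. Setting aside the events $\{\rho_\nu\le a\}$ and $\{\eta_\nu>L\}$, we find
$$|\PP(W\in J)-\PP(W'\in J)|\le\omega(a)+C\,\mathcal E_L(a).$$
The last three displays give (\ref{local}).

\subsection{Proof of the inequality (\ref{tail})}

We show that, for every $a\ge16h$,
\begin{equation}\label{rec}
\pi(a)\le3m(4a)+C\int_a^\infty\frac h{r^2}\,\Lambda(\pi(r),r)\,dr .
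\end{equation}
If $a$ is good for $\pi$, the integral is at most $C\Theta$ by (\ref{far}). Lemma \ref{scale} with $a_0=16h$ then gives $\pi(0)\le3m(64h)+C\Theta$, and (\ref{tail}) follows from (\ref{gauss}).

If $a>x/4$, then $4a\ge\max(x,64h)>1$, so $m(4a)\ge\PP(0\le N\le1)>1/3$ and (\ref{rec}) is trivial. Assume from now on that $16h\le a\le x/4$. Then $x\ge7$ and $\mu a\ge2$.

\medskip\noindent\emph{The test function.} Let
$$G(A,y)=\min\Big(1,\ \E\big\{e^{2\mu(y+\sqrt AN-x+a)}I_{y+\sqrt AN\ge x-a}\big\}\Big).$$
For $A>0$ the expectation equals $e^{2\mu(y+\mu A-x+a)}\Phi\big((y+2\mu A-x+a)/\sqrt A\big)$. Thus, for all $A\ge0$,
$$G(A,y)\le e^{2\mu(y+\mu A-x+a)},\qquad\text{and}\qquad G(A,y)\ge\tfrac12\ \text{ if }y+\mu A\ge x-a.$$
Fix a smooth probability density $\chi$ supported in $[0,1]$, and put $U(A,y)=\int G(A,y+at)\chi(t)\,dt$. Since $G$ is nondecreasing in $y$, we have $G(A,y)\le U(A,y)\le G(A,y+a)$. By Jensen's inequality,
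\begin{equation}\label{super}
\E\,U(A-s,y+\sqrt sN)\le U(A,y),\qquad0\le s\le A.
\end{equation}
With $z=x-2a$ we have $z-2\mu\ge(x-1)/4\ge1/a$ and $z\ge a$. Hence
$$U(1,0)\le\int_0^\infty e^{2\mu t}\varphi(z+t)\,dt\le\frac{\varphi(z)}{z-2\mu}\le a\varphi(z)\le m(3a).$$

Put $D_k=x-Z_k$, $T=\inf\{k:D_k\le a\}$ and $R_k=D_k+\mu s_k=x-M_k-\mu A_{k+1}$. Then $\PP(T<\infty)=\pi(a)$, and $R_k>a$ for $k<T$. For such $k$, for $|y-M_k|\le R_k/4$ and for $j=1,2,3$, differentiating $\chi$ gives
$$|\partial_y^jU(A_{k+1},y)|\le Ca^{-j}\min\big(1,e^{-2\mu(3R_k/4-2a)}\big)\le Ca^{-j}e^{8-3R_k/a}\le CR_k^{-j}.$$
We apply Lemma \ref{step} and (\ref{super}) at each step $k<T$ and sum. Since $U(A_T,M_T)\ge1/2$ on $\{T<\infty\}$,
\begin{equation}\label{pi}
\pi(a)\le2m(3a)+C\,\E\sum_{k<T}s_k\,\kappa(R_k,\eta_k).
\end{equation}

\medskip\noindent\emph{The occupation time.} Fix $r\ge a$ and put $\lambda(u)=r/(r+u^+)$. For $u>0$ and all real $z$,
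$$\lambda(u+z)\le\lambda(u)+z\lambda'(u)+\frac{z^2}{(r+u)^2}.$$
Indeed, for $z\ge-u$ the exact first order remainder is $rz^2/\{(r+u)^2(r+u+z)\}$. As $z$ decreases below $-u$, the left side stays constant and the right side increases.

Let $k<T$. As $D_{k+1}=R_k-\xi_{k+1}$, we obtain $\E\{\lambda(D_{k+1})|\F_k\}\le\lambda(R_k)+s_k/(r+R_k)^2$. Also $\lambda(D_k)-\lambda(R_k)\ge r\mu s_k/(r+R_k)^2$. Since $\mu r\ge2$,
$$\lambda(D_k)-\E\{\lambda(D_{k+1})|\F_k\}\ge\frac{(\mu r-1)s_k}{(r+R_k)^2}\ge\frac{s_k}{64hr}\,I_{R_k\le r}.$$
For $y>0$, let $\tau$ be the first $k\le\nu$ with $k<T$, $R_k\le r$ and $\eta_k>y$. It is a stopping time, and $\tau<\infty$ implies both $\max_kZ_k\ge x-r$ and $\eta_\nu>y$. Summing the last inequality over $\tau\le k<T$ and using $0\le\lambda\le1$, we get
$$\E\sum_{k<T}s_kI_{R_k\le r,\ \eta_k>y}\le64hr\,\PP(\tau<\infty)\le64hr\min\big(\pi(r),\Leb\{q>y\}\big).$$
Averaging over $y\in(0,r)$ gives
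$$\E\sum_{k<T}s_k\min(1,\eta_k/r)I_{R_k\le r}\le64hr\,\Lambda(\pi(r),r).$$
Together with (\ref{layer}) and (\ref{pi}), this proves (\ref{rec}).

\subsection{Proof of the inequality (\ref{upper})}

Suppose first that $3\Theta\ge m(h)$. Both $W$ and $W'$ are at most $\max_kZ_k$. So (\ref{tail}) and (\ref{gauss}) give $\delta\le\max(\pi(0),\bPhi(x))\le C\Theta$.

Suppose now that $3\Theta<m(h)$, and put $L=d(3\Theta)<h$. Then $\Leb\{q>L\}\le3\Theta$. Otherwise $\theta\ge1/2$ on $(0,3\Theta)$, which would give $\Theta\ge3\Theta/2$. By (\ref{layer}), therefore,
\begin{equation}\label{EL}
\mathcal E_L(a)\le3\Theta+3\int_a^\infty\frac{\Sigma_L(r)}{r^3}\,dr,\qquad\Sigma_L(r)=\E\sum_ks_k\min\Big(1,\frac{\eta_k\wedge L}r\Big)I_{\rho_k\le r}.
\end{equation}
Let $a\ge L$ be good for $\omega$. Note that $\rho_k\le r$ implies $A_k\le r^2$, and that $\eta_k\le\eta_\nu$ whenever $s_k>0$.

For $a\le r\le h$, inequality (\ref{rearr}), applied to $\eta_\nu\wedge L$ and $q\wedge L$, gives $\Sigma_L(r)\le6r\int_0^{m(8r)}(q\wedge L)\,dv$. By Fubini's theorem, this range contributes to the integral in (\ref{EL}) at most
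$$6\int_0^{m(8h)}\frac{q(v)\wedge L}{\max(L,d(v)/8)}\,dv\le C\Theta,$$
since $1+x\,d(v)\le9$ on the interval of integration.

For $r\ge\max(a,h)$, split $\Sigma_L(r)$ according to whether $A_k\le8hr$ or not. If $A_k>8hr=r/\mu$ and $\rho_k\le r$, then $Z_k\ge x$. Hence
$$\Sigma_L(r)\le48hr\,\Lambda(m(8r),r)+rL\,\pi(0).$$
By (\ref{far}), this range contributes at most $C\Theta+L\pi(0)/h$. By (\ref{tail}) and (\ref{gauss}),
$$L\pi(0)/h\le CL\,m(h)/h\le C\,m(L)\le C\Theta .$$

Thus $\mathcal E_L(a)\le C\Theta$ for every good $a\ge L$. By (\ref{local}) and Lemma \ref{scale}, one such $a$ satisfies $m(4a)\le m(4L)+C\Theta\le C\Theta$. For this $a$, inequality (\ref{local}) gives $\delta\le C\Theta$, which proves (\ref{upper}).

\subsection{Proof of the inequality (\ref{lower})}

The laws constructed below are continuous, so by symmetry we may again assume $x\ge0$. As in the examples of \cite{Bo} and \cite{DMR}, we alter a normal random walk when it is suitably placed with respect to $x$. Our alteration replaces part of the variance by rare symmetric jumps.

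\medskip\noindent\emph{The construction.} We are given finitely many stages $j$. Each has a negative integer power of two $t_j\le1/4$, with $t_{j+1}=t_j/4$, and an interval $J_j\subset(-\infty,x-4\sqrt{t_j}\,]$. Let $s=2^{-K}$, where the integer $K$ is large enough that $16\sqrt s\le n^{-1/2}$ and $4s\le\min_jt_j$. We define steps $\xi_k$ of conditional variance $s$, and put $X_k=\sqrt n\,\xi_k$. Then $W=M_{2^K-1}$ and $W'=M_{2^K}$.

Stage $j$ consists of the $t_j/(2s)$ steps following the index $k_j=(1-t_j)/s$. Different stages are disjoint. We shall choose an event $E_j\subset\{M_{k_j}\in J_j\}$ and a bounded variable $\ell_j\ge n^{-1/2}$, both determined by $\xi_1,\dots,\xi_{k_j}$. On $E_j$ put
$$D_j=x-M_{k_j},\qquad\alpha_j=\tfrac18\min(1,\ell_j/D_j).$$
On $E_j$, the steps of stage $j$ are conditionally independent copies of $\sqrt{(1-\alpha_j)s}\,N+D_j\zeta$. Here $\zeta$ is independent of $N$, takes each of the values $\pm1$ with probability $\alpha_js/(2D_j^2)$, and is $0$ otherwise. Every other step has, given the past, the law of $\sqrt sN$.

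The conditional third absolute moment of a normal step is at most $s/\sqrt n$. That of an altered step is at most $4(2s^{3/2}+\alpha_jsD_j)\le\ell_js$. So (\ref{cond}) holds with $Y_k=\max(1,\max_{j:k_j\le k}\sqrt n\,\ell_jI_{E_j})$, and the sequence belongs to $\mathcal M_n(Q)$ provided that
\begin{equation}\label{dom}
\sum_j\PP(E_j,\ \ell_j>y)\le\Leb\{q>y\}\qquad\text{for all }y>0.
\end{equation}

\medskip\noindent\emph{The gain of a stage.} The process $\bPhi((x-M_k)/\sqrt{1-ks})$ starts at $\bPhi(x)$ and has terminal value $I_{W'>x}$. Normal steps preserve its conditional mean. Consider stage $j$ on $E_j$, drop the index $j$, and put $z=D/\sqrt t\ge4$. The expected number of jumps is $\beta=\alpha/(2z^2)\le1/2$. There is no jump with probability at least $1-\beta$. There is exactly one jump, directed upwards, with probability at least $\beta(1-\beta)/2$. So the conditional mean increases during the stage by at least
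\begin{align*}
(1-\beta)\,\bPhi\Big(\frac z{\sqrt{1-\alpha/2}}\Big)+\frac{\beta(1-\beta)}4-\bPhi(z)
&\ge\frac\beta8-\beta\,\bPhi(z)-\alpha z\varphi(z)\\
&=\frac\alpha{z^2}\Big(\frac1{16}-\frac{\bPhi(z)}2-z^3\varphi(z)\Big)\ge\frac\alpha{32z^2}.
\end{align*}
Summing over the stages,
\begin{equation}\label{gain}
\Phi(x)-H_n(x)\ge c\sum_j\E\Big\{I_{E_j}\,\frac{t_j}{D_j^2}\min\Big(1,\frac{\ell_j}{D_j}\Big)\Big\}.
\end{equation}
The walk ends with independent normal steps of total variance $\min_jt_j/2$. Hence $|F_n(x)-H_n(x)|\le Cs/\min_jt_j$. The $t_j$ and the lower bounds below do not depend on $K$, so by taking $K$ large it suffices to treat $H_n$.

\medskip\noindent\emph{First choice of stages.} Let $r_j=2^{-j}$ and $u_j=m(r_j)$, and let $j_0\ge1$ be the first index with $r_{j_0}<h$. By (\ref{gauss}), for $j\ge j_0$ we have $u_{j-1}\le Cu_j$ and $\sum_{i\ge j}u_i\le C_1u_j$, with an absolute constant $C_1$. Since $\theta$ is nonincreasing,
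$$\Gamma:=\sum_{j\ge j_0}u_j\min\big(1,q(u_j)/r_j\big)\ge c\int_0^{m(h)}\theta .$$
We use as stages the finitely many $j\ge j_0$ with $u_j\ge\Gamma/(2C_1)$. They carry at least half of the sum $\Gamma$. Take
$$t_j=r_j^2,\qquad J_j=[x-5r_j,x-4r_j],\qquad\ell_j=q(u_j).$$
For $y\in J_j$ we have $y^2/(1-t_j)\le(x+5h)^2(1+2h^2)\le x^2+C$. So $\PP(\sqrt{1-t_j}\,N\in J_j)\ge c_1u_j$, with an absolute constant $c_1$.

We claim that, for a small absolute constant $c_2\le1/C_1$, the events $E_j$ can be chosen successively with $\PP(E_j)=c_2u_j$. Suppose this has been done for $i<j$. On $E_i$, the conditional law of the sum of the steps of stage $i$ is within total variation distance $C\alpha_i$ of the law of $\sqrt{t_i/2}\,N$. Indeed, a jump has probability at most $\alpha_i$, and the variance of the normal part is multiplied by $1-\alpha_i$. Convolution does not increase total variation distance. So the law of $M_{k_j}$ is within $Cc_2\Gamma\le2CC_1c_2u_j$ of the law of $\sqrt{1-t_j}\,N$. For $c_2$ small, this gives $\PP(M_{k_j}\in J_j)\ge c_1u_j/2\ge c_2u_j$. Since $M_{k_j}$ has no atom, the claim follows.

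If $j$ is the first stage with $q(u_j)>y$, the left side of (\ref{dom}) is at most $c_2C_1u_j\le u_j\le\Leb\{q>y\}$. If there is no such stage, it vanishes. So (\ref{dom}) holds, and (\ref{gain}) yields
\begin{equation}\label{low1}
\Phi(x)-H_n(x)\ge c\,\Gamma\ge c\int_0^{m(h)}\theta .
\end{equation}
When $x\le2$ we have $m(h)\ge c$, and (\ref{lower}) follows because $\int_0^u\theta\ge u\Theta$.

\medskip\noindent\emph{Second choice of stages.} Let $x>2$. Now put
$$r_j=4^{-j}x,\qquad u_j=m(r_j),\qquad t_j=\frac{4^{-j}}8=\frac{r_j}{8x},\qquad J_j=[x-2r_j,x-r_j].$$
The stages are $0\le j\le j_1$, where $j_1$ is the last index with $xr_{j_1}\ge2$. For these $j$ we have $r_j\ge4\sqrt{t_j}$, as required.

Let $B_j$ be the value at time $1-t_j$ of a standard Brownian motion. Then $\PP(B_j\in J_j)\ge u_j/4$. For $j=0$ this holds because the probability exceeds $\PP(-2\le N\le0)$. For $j\ge1$, the interval $J_j/\sqrt{1-t_j}$ contains $[x-3r_j/2,x-r_j]\subset[0,x]$, whose normal measure is at least $r_j\varphi(x-r_j)/2\ge u_j/4$.

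Let $i<j$. Given $B_j=y\in J_j$, the variable $B_i$ has variance at most $t_i$ and mean at least $y-xt_i\ge x-5r_i/8$. By Chebyshev's inequality, it lies in $J_i$ with conditional probability at most $1/(xr_i)$. These bounds add up to at most $1/(3xr_j)\le1/6$. Our walk is not altered before it first meets one of the intervals at the corresponding index. So the event
$$\Omega_j=\{M_{k_j}\in J_j,\ M_{k_i}\notin J_i\text{ for all }i<j\}$$
has the same probability as for Brownian motion, and $\PP(\Omega_j)\ge u_j/5$.

As $M_{k_j}$ has no atom, we can choose $E_j\subset\Omega_j$ of probability $(u_j-u_{j+1})/5$, and a function $V_j$ of $M_{k_j}$ with values in $(u_{j+1},u_j)$ which is uniform on that interval given $E_j$. Take $\ell_j=q(V_j)$. Then (\ref{dom}) holds, because these intervals are disjoint. For $v>u_{j+1}$ we have $d(v)\ge r_j/4$. On $E_j$ we have $D_j\le2r_j$ and $t_j/D_j^2\ge1/(32xr_j)$. So (\ref{gain}) yields
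\begin{equation}\label{low2}
\Phi(x)-H_n(x)\ge c\int_{u_{j_1+1}}^{u_0}\theta .
\end{equation}
Finally, $u_0=\PP(0\le N\le2x)\ge1/3$ and $r_{j_1+1}<2/x\le3h$. By (\ref{gauss}) and the monotonicity of $\theta$,
$$\frac\Theta3\le\int_0^{u_0}\theta\le C\int_0^{m(h)}\theta+\int_{u_{j_1+1}}^{u_0}\theta .$$
Hence one of (\ref{low1}) and (\ref{low2}) gives (\ref{lower}). Theorem \ref{main} is proved. \qed

\subsection{Proof of the inequality (\ref{Lp}) and of its optimality}

Put $\varepsilon=b/\sqrt n$ and $q(v)=\varepsilon v^{-1/p}$. Then $\Lambda(u,r)\le\min(u,C_p\varepsilon u^{1-1/p}/r)$. Let $r_*=(\varepsilon^p/\varphi(x))^{1/(p+1)}$. The expression in braces in (\ref{Lp}) is $w=r_*\varphi(x)+\varepsilon h^3$.

For $0\le s<1$, the index $\tau_s=\nu(n(1-s))$ is the unique $k$ with $A_{k+1}\le s<A_k$. In particular, $\rho_{\tau_s}\le r$ forces $s<r^2$. With $\Sigma_L$ defined as in (\ref{EL}), inequality (\ref{rearr}) gives
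$$\Sigma_\infty(r)=\int_0^1\E\big\{\min(1,\eta_{\tau_s}/r)I_{\rho_{\tau_s}\le r}\big\}\,ds\le\min(1,r^2)\,\Lambda(\omega(r),r).$$
By (\ref{layer}), every $a$ which is good for $\omega$ therefore satisfies
$$\mathcal E_\infty(a)\le18\int_0^\infty\frac{\min(1,r^2)}{r^3}\,\Lambda(m(8r),r)\,dr .$$
By (\ref{gauss}), the range $r\le h$ contributes at most
$$C_p\,\varphi(x)\int_0^\infty\min\big(1,(r_*/r)^{1+1/p}\big)\,dr\le C_p\,r_*\varphi(x).$$
In the range $h<r\le x/16$ we have $m(8r)\le\bPhi(x/2)$, so it contributes at most $C_p\varepsilon\bPhi(x/2)^{1-1/p}/h\le C_p\varepsilon h^3$. In the remaining range $r\ge c/h$, and the contribution is at most $C_p\varepsilon\int_{c/h}^\infty r^{-4}dr\le C_p\varepsilon h^3$. Thus $\mathcal E_\infty(a)\le C_pw$. Now (\ref{local}) and Lemma \ref{scale} give $\delta\le3m(4a_0)+C_pw$ for every $a_0>0$. Letting $a_0\to0$ proves (\ref{Lp}).

For the converse, by (\ref{lower}) it is enough to find $Q$ with $\int_0^1Q^p\le b^p$ and $\Theta_n(Q,x)\ge c_pw$. Since $d(v)\le1+x$ for $v\le1/2$, and $\varepsilon\le1$, the choice $Q=b$ gives $\Theta\ge\varepsilon h^3/2$. If $r_*>h$ this suffices, because then
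$$r_*\varphi(x)=\varepsilon\,\varphi(x)^{1-1/p}r_*^{-1/p}\le C_p\varepsilon h^3 .$$
If $r_*\le h$, put $u=r_*\varphi(x)/2$, and let $Q=\max(1,r_*\sqrt n)$ on $(0,u)$ and $Q=1$ elsewhere. Then $\int_0^1Q^p\le1+b^p/2\le b^p$. On $(0,u)$ we have $d\le r_*$ and hence $\theta\ge1/2$, so $\Theta\ge r_*\varphi(x)/4$. The better of the two choices completes the proof of Theorem \ref{moment}. \qed

\subsection{Proof of the corollaries}

Corollary \ref{c1} is (\ref{Lp}) with $p=4$ and $b=a_n^{1/2}$, since $Y_{\nu(t)}\le Y_{\nu(n)}$ for $t\le n$. For its uniform bound when $a_n>n$, use $\Delta_n\le1$.

For Corollary \ref{c2}, note that $d_x(v)\ge v$, so $\Theta_n(Q,x)\le\Psi$ for all $x$. Also $d_0(v)\le2v$ for $v\le1/2$, so $\Theta_n(Q,0)\ge\Psi/4$. Under the moment assumption we may take $Q(v)=bv^{-1/p}$, and integration gives $\Psi\le(p+1)(b/\sqrt n)^{p/(p+1)}$.

For Corollary \ref{c3}, take $Q=b$, $\varepsilon=b/\sqrt n$ and $x\ge0$. Then
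$$\Theta=\E\,\frac{\min(1,\varepsilon/|N-x|)}{1+x|N-x|}.$$
The event $\{|N-x|\le h\}$ contributes at most $C\varphi(x)\int_0^1\min(1,\varepsilon/r)\,dr=C\varepsilon\varphi(x)\log(e/\varepsilon)$. The event $\{h<|N-x|\le x/2\}$ contributes at most $\varepsilon\bPhi(x/2)/h\le C\varepsilon h^3$. On the remaining event $|N-x|\ge c/h$, and the contribution is at most $C\varepsilon h^3$. \qed

\end{document}
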